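# Generalized Hoeffding–Sobol Indices for Dependent Variables – Optimal Monte Carlo Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many runs of a bounded black-box model are needed to estimate the generalized sensitivity indices of Chastaing, Gamboa and Prieur. The law of the $p$ inputs is known and no smoothness is assumed. With independent inputs, or with two dependent inputs, $n$ runs give an error of order $n^{-1/2}$. We show that for $p\ge3$ this rate can be out of reach of every adaptive randomized method. This happens under the assumptions of these authors, even for first order indices and pairwise independent inputs. Conversely, we construct an estimator with a polynomial rate for every law under which the decomposition exists and is unique. If $\lambda$ is the stability constant of the decomposition, the optimal exponent is
$$\frac4\pi\sqrt{\frac{(p-1)\lambda}{p(p-2)}}\;\bigl(1+O(\lambda)\bigr).$$
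For the first order truncation of the decomposition, we find the exact exponent at every strength of dependence, and the exact threshold at which the Monte Carlo rate is lost.

## 1 Introduction

Variance-based sensitivity analysis shares the variance of a model output among its inputs. When the inputs are independent, Sobol indices [21] can be estimated by pick-freeze sampling at the rate $n^{-1/2}$ in the number $n$ of model runs [13]. This requires neither a metamodel nor any regularity of the model, which explains much of their success.

For dependent inputs, Chastaing, Gamboa and Prieur [5], building on Stone [22] and Hooker [11], established a hierarchically orthogonal functional decomposition (HOFD) under a lower bound on the joint density. They derived from it generalized indices that add up to one. Il Idrissi *et al.* [12] later gave other sufficient conditions for the decomposition. The estimation method of [5] treats only inputs that come in independent pairs, and that paper leaves the general case as its main perspective.

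Later estimators go through an approximation of the model: finite bases [6], boosting [4], tree ensembles [3], or a truncated Riesz basis for densities bounded above and below [7]. The competing Shapley effects [17] need no such step. They are finite combinations of conditional variances, so they keep the rate $n^{-1/2}$ under any input law (see [10] for recent unbiased estimators).

To our knowledge, it was not known whether the generalized indices have an analogue of pick-freeze, and no lower bound accounted for the restriction to pairs. We show that the obstacle is intrinsic, and we measure it.

- Whenever the HOFD exists and is unique, every index can be estimated at an explicit polynomial rate (Theorem 1). For two inputs this rate is $n^{-1/2}$.
- From three inputs on, no method can improve this exponent by more than a factor $1+O(\lambda)$ (Theorem 2). If $M$ is the constant in the main assumption of [5], the optimal exponent is of order $\sqrt M$.
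- For the $p$-input version of the linear system solved in [5], the upper and lower exponents coincide (Theorem 3).

The mechanism is a sign problem. The HOFD is an alternating series of iterated conditional expectations. With two inputs there are two terms of each length, while with three there are exponentially many. The best compromise between their cancellation and their sampling cost is given by a harmonic measure.

The closest lower bounds we know concern numerical linear algebra. Andoni, Krauthgamer and Pogrow [2] treat one coordinate of the solution of a linear system, and Montanaro and Shao [16] treat entries of matrix functions. They are free to choose signed matrices, and they do not obtain sharp exponents. We also borrow several ideas:

- polynomial approximation of an inverse to estimate an explained variance, from Kong and Valiant [14];
- duality combined with complex analysis, from Polyanskiy, Suresh and Wu [18];
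- Gaussian fields with small covariances as hard instances for adaptive queries, from [1, 20];
- multilevel sampling [8].

Section 2 states the results. Section 3 describes input laws for which estimation is easy, then laws for which it is hard. Section 4 constructs the estimator. Section 5 gives numerical values of the exponents, and Section 6 concludes. All proofs are in the Appendix.

## 2 Generalized sensitivity indices – Minimax rates

### 2.1 Notation and first assumptions

Let $X=(X_1,\dots,X_p)$ have law $P$ on $\mathbb R^p$, $p\geq2$, and let $Y=\eta(X)$ have variance $V(Y)$. Inner products and norms are those of $L^2(P)$. For $u\subseteq[p]=\{1,\dots,p\}$, let $P_u$ be the law of $X_u$, let $H_u$ be the space of square integrable functions of $X_u$, and let $E_u=\mathbb E(\cdot\mid X_u)$. The space $H_u^0$ is the orthogonal complement in $H_u$ of $\sum_{v\subsetneq u}H_v$.

We call $P$ *decomposable* if every $\eta\in L^2(P)$ has a unique expansion $\eta=\sum_u\eta_u$ with $\eta_u\in H_u^0$. By Theorem 1 of [5], this holds when $P$ is absolutely continuous with respect to a product measure (their condition (C.1)) and, for some $M>0$,
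$$P\ \ge\ M\,P_u\otimes P_{u^c}\qquad\text{for all }u\subseteq[p].\tag{C.2}$$
By hierarchical orthogonality, the generalized index of [5] is
$$S_u=\frac{\langle\eta_u,\eta\rangle}{V(Y)},\qquad u\ne\emptyset .$$

A *method with $n$ runs* knows $P$. It evaluates $\eta$ at $n$ points of its choice, selected sequentially and possibly at random, and returns a number $\widehat S$. All other computations are free. We set
$$e_n(P,u)=\inf_{\text{methods}}\ \sup_\eta\ \bigl(\mathbb E|\widehat S-S_u|^2\bigr)^{1/2},$$
where $\eta$ ranges over the Borel functions with $|\eta|\le1$ and $V(Y)\ge1/4$. The *optimal exponent* of a class of laws is the infimum over this class of
$$\liminf_{n\to\infty}\frac{-\log e_n(P,u)}{\log n}.$$

**Definition 1.** The stability constant $\lambda(P)$ is the largest $\lambda\in[0,1]$ with the following property. For every $w\subseteq[p]$ with $|w|\ge2$, each $h\in\sum_{i\in w}H_{w\setminus i}$ can be written as
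$$h=\sum_{i\in w}h_i,\qquad h_i\in H_{w\setminus i},\qquad\lambda\sum_{i\in w}\|h_i\|^2\le\|h\|^2 .$$

For independent inputs, $\lambda(P)=1$.

**Proposition 1.** *If $P$ is decomposable, then $\lambda(P)>0$. Under (C.2), $\lambda(P)\ge4^{-p}M$.*

All our exponents are values of one function. For $0\le b<\min(c,1)$, put
$$\omega(b,c)=\frac2\pi\arccos\frac{(1+b)(1-c)_+}{(1-b)(1+c)}.\tag{1}$$
For $c<1$, this is the harmonic measure of the unit circle, seen from $-c$, in the unit disc slit along $[-b,1)$. Indeed, $z\mapsto\frac{(1+b)(1+z)}{(1-b)(1-z)}$ maps this domain onto the right half-plane slit along $[1,\infty)$, and $\arccos$ maps the latter onto the strip $0<\operatorname{Re}z<\pi/2$.

Throughout, $a=1/(p-1)$. We define
$$\alpha_p(\lambda)=\omega\bigl(a(1-\lambda),a\bigr)=\frac2\pi\arccos\Bigl(1-\frac{2(p-1)\lambda}{p(p-2+\lambda)}\Bigr)$$
and, for $p\ge3$,
$$\beta_p(M)=\omega\Bigl(a,\frac a{1-M}\Bigr)=\frac2\pi\arccos\Bigl[\Bigl(1-\frac{2(p-1)M}{(p-2)(p-(p-1)M)}\Bigr)_+\Bigr].$$
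Note that $\alpha_2=1$ and that $\alpha_p(\lambda)$ decreases with $p$.

### 2.2 Rates for the generalized indices

**Theorem 1.** *Let $P$ be decomposable with $\lambda(P)\ge\lambda>0$. Let $0<\gamma\le1/2$ and $\gamma<\alpha_p(\lambda)$. Then, for all $u\ne\emptyset$ and all $n$,*
$$e_n(P,u)\le C\,n^{-\gamma},$$
*where $C$ depends only on $p$, $\lambda$ and $\gamma$.*

Thus two dependent inputs always allow the rate $n^{-1/2}$. Three do not.

**Theorem 2.** *Let $p\ge3$, $0<M<1$, $u\ne\emptyset$ and $\gamma>\min\{1/2,\beta_p(M)\}$. There is a law $P$ on $[0,1]^p$ such that:*

1. *its density is at least $M$, and any $p-1$ of the inputs are independent and uniform;*
2. *(C.1) and (C.2) hold with the constant $M$, and $\lambda(P)\ge M$;*
3. *$e_n(P,u)\ge n^{-\gamma}$ for all large $n$.*

The law in Theorem 2 does not depend on $n$. Expanding $\alpha_p$ and $\beta_p$ at zero and using Proposition 1, we obtain the following.

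**Corollary 1.** *Fix $p\ge3$ and $u\neq\emptyset$. The optimal exponent of the decomposable laws with $\lambda(P)\ge\lambda$ lies between $\min\{1/2,\alpha_p(\lambda)\}$ and $\min\{1/2,\beta_p(\lambda)\}$. As $\lambda\to0$, it equals*
$$\frac4\pi\sqrt{\frac{(p-1)\lambda}{p(p-2)}}\,\bigl(1+O(\lambda)\bigr).$$
*The optimal exponent of the laws satisfying (C.1) and (C.2) lies between $c_p\sqrt M$ and $C_p\sqrt M$, for positive constants $c_p$ and $C_p$.*

### 2.3 Exact rate for the first order truncation

The procedure of [5] solves, for $p=2$, the system
$$g_i+\sum_{j\ne i}E_ig_j=E_i\eta-\mathbb E(Y),\qquad g_i\in H_i^0,\quad i\in[p].\tag{2}$$
For general $p$, its solution gives the best additive approximation of the model. The associated indices $S_i^{\rm add}=\langle g_i,\eta\rangle/V(Y)$ are those of Li *et al.* [15] for a first order expansion. The copula condition of [5] extends to $p$ inputs as
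$$P\ \ge\ M\,P_1\otimes\dots\otimes P_p.\tag{3}$$
We define errors and optimal exponents for $S_i^{\rm add}$ as we did for $S_u$.

**Theorem 3.** *Let $p\ge3$ and $0<M<1$. Under (3), system (2) has a unique solution. The optimal exponent for $S_i^{\rm add}$ over the laws satisfying (3) is exactly*
$$\min\{1/2,\ \beta_p(M)\}.$$
*It is smaller than $1/2$ if and only if*
$$M<M_p^*:=1-\frac{\sqrt2\,p+p-2}{(p-1)(\sqrt2\,p-p+2)}.$$
*For $M>M_p^*$, the error is $O(n^{-1/2})$ uniformly over these laws.*

## 3 Examples of distribution function

### 3.1 Bounded densities

The two-sided bound called (C.3) in [5] rules out the slow rates.

**Proposition 2.** *Suppose that $P$ has a density with values in $[M_1,M_2]\subset(0,\infty)$ with respect to a product probability measure. Then $e_n(P,u)\le Cn^{-1/2}$, where $C$ depends only on $p$, $M_1$ and $M_2$.*

So (C.2) and (C.3), which both guarantee the decomposition, behave differently for estimation. A hard law must put part of its mass on thin sets.

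### 3.2 A hard quadratic form

Let $p\ge3$. Give $\Omega_D=(\mathbb Z/p\mathbb Z)^D$ the uniform probability and the Hamming distance $d$. Let $K$ be the operator of the random walk that replaces a uniformly chosen coordinate by a uniformly chosen different value. Its spectrum lies in $[-a,1]$.

**Proposition 3.** *Let $h$ be a real rational function with no pole on $[-a,1]$ and a pole at $-c$, where $a<c<1$. Let $\theta>\omega(a,c)$, let $n$ be large and let $D=\lceil\log^5n\rceil$. Any method that estimates $\langle f,h(K)f\rangle$ from $n$ values of $f$ has root mean square error at least $n^{-\theta}$ for some $f:\Omega_D\to[-1,1]$ with $|\langle f,1\rangle|\le1/n$.*

### 3.3 Distributions that lose the Monte Carlo rate

Let $\Omega$ be the disjoint union of the $\Omega_D$, $D\ge1$. Let $\pi$ spread the mass $\pi_D=1/(D(D+1))$ uniformly on $\Omega_D$, and let $K$ act on each block.

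Define a law $R$ on $\Omega^p$ as follows. Draw $D$ with probability $\pi_D$, draw a uniform axis-parallel line of $\Omega_D$, and list its $p$ points in a uniformly random order. Each marginal of $R$ is $\pi$, and each pair of coordinates is one step of $K$.

Fix a small $\varepsilon>0$ and put $\kappa=1-M-\varepsilon$. Let $R_0$ be the law of $Z=(Z_0,\dots,Z_p)$ when $Z_1,\dots,Z_p$ are independent with law $\pi$ and $Z_0=Z_1$. Set
$$Q=M\,\pi^{\otimes(p+1)}+\varepsilon R_0+\kappa\,\pi\otimes R,\qquad\vartheta=\frac{dQ}{d\pi^{\otimes(p+1)}}\ge M.$$

We hide $Z$ in the inputs by additive secret sharing. Relabel the inputs so that $1\in u$. Put $u_0=u$ if $|u|\le p-2$, and $u_0=\{1\}$ otherwise. Put $u_j=[p]\setminus j$ for $1\le j\le p$. Let $\phi$ map the uniform law on $\mathbb T=\mathbb R/\mathbb Z$ to $\pi$. The input $X_i$ consists of one coordinate $A_{ij}\in\mathbb T$ for each $j$ with $i\in u_j$, and
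$$Z_j=\phi\Bigl(\sum_{i\in u_j}A_{ij}\Bigr),\qquad0\le j\le p.$$
The input $X_1$ also carries a sign $\varsigma\in\{-1,1\}$. With $\nu$ the uniform law of all these coordinates, we take
$$dP=\vartheta(Z)\,d\nu .$$
A measure-preserving Borel isomorphism identifies each input space with $[0,1]$.

For $f\in L^2(\pi)$, define
$$\psi'_f=\kappa\,\frac{d(\pi\otimes R)}{dQ}(Z)\,f(Z_1),\qquad\psi_f=\psi_f'+f(Z_0).$$
The factor in front of $f(Z_1)$ lies in $[0,1]$. Finally, let $\Theta(\eta)=\langle\eta_u,\eta\rangle$ if $u\ne[p]$, and $\Theta(\eta)=V(\eta)-\langle\eta_u,\eta\rangle$ if $u=[p]$.

**Proposition 4.** *The law $P$ has properties 1 and 2 of Theorem 2. For small $\varepsilon$, there is a real rational function $h$ such that*
$$\Theta(\psi_f)=\langle f,h(K)f\rangle_{L^2(\pi)}\qquad\text{for every centered }f.$$
*It has no pole on $[-a,1]$, and it has a pole at $-c_\varepsilon$, where $c_\varepsilon\to a/(1-M)$ as $\varepsilon\to0$. For centered $f$, all HOFD components of $\psi_f$ are functions of $Z$.*

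## 4 Estimation

### 4.1 Sampling an operator

On a standard Borel probability space, call *Markov operator* the operator of a Markov kernel that preserves the measure. Conditional expectations are Markov operators, and so are products and adjoints of Markov operators.

We write $|A|\le C$ if $A$ is a finite combination $\sum c_jA_j$ of Markov operators with $\sum|c_j|\le C$. Suppose that $|\eta|\le1$. One run then gives, at a given point $x$, a variable in $[-1,1]$ with mean $A\eta(x)/C$. To obtain it, select $j$ with probability $|c_j|/C$, move from $x$ according to $A_j$, and return $\operatorname{sign}(c_j)\,\eta$ at the new point. Return $0$ if no $j$ is selected.

The first lemma trades this cost against the operator norm.

**Lemma 1.** *Let $0\le b<\min(c,1)$ and $0<\theta<\omega(b,c)$. For every large enough $\Lambda$, there is a real polynomial $q(t)=\sum q_kt^k$ with*
$$q(-c)=1,\qquad\max_{[-b,1]}|q|\le\Lambda^{-\theta},\qquad\sum_k(1+2k)|q_k|\le\Lambda^{1-\theta}.$$

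Sampling pairs of points, as in pick-freeze, would turn this lemma into the exponent $\theta/2$. To reach $\theta$, we start many paths from a common midpoint and threshold their averages.

**Lemma 2.** *Let $\|F\|,\|F'\|\le\sigma\le1$. Suppose that at almost any point $x$ one can draw independent variables in $[-1,1]$ with mean $F(x)$, or with mean $F'(x)$. Put $\ell=1+\log(1/\sigma)$. Then $\langle F,F'\rangle$ has an unbiased estimator that uses at most $C\ell\sigma^{-2}$ draws and has second moment at most $C\ell^2\sigma^4$, where $C$ is absolute.*

**Definition 2.** Fix $\theta\in(0,1)$ and $\Lambda>1$, and let $C\geq 1$.

- An operator $A$ has *size* $(C,j)$ if $\|A\|\le C\Lambda^{-\theta j}$ and $|A|\le C\Lambda^{(1-\theta)j}$.
- It is a *$C$-chain of length $k$* if, for each $0\le j\le k$, it factors as $A'A''$ with sizes $(C,j)$ and $(C,k-j)$.
- It is *admissible* if, for some $C$, it is a sum of $C$-chains, at most $C(1+k)^C$ of which have length $k$.

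Such sums converge in operator norm. The product of two $C$-chains is a $C^3$-chain whose length is the sum of their lengths. Hence the admissible operators form an algebra, which contains the Markov operators.

**Proposition 5.** *Let $A$ be admissible, $0<\gamma\le1/2$ and $\gamma<\theta$. For $|\eta|,|\eta'|\le1$, one can estimate $\langle A\eta,\eta'\rangle$ from $n$ evaluations with root mean square error at most $C'n^{-\gamma}$. The constant $C'$ depends only on $C$, $\theta$, $\Lambda$ and $\gamma$.*

### 4.2 Models with $p$ input variables

Let $D_u$ be the operator $\eta\mapsto\eta_u$. For $|w|\ge2$ and $i\in w$, put
$$L_w=\sum_{j\in w}E_{w\setminus j},\qquad T_{w,i}=E_{w\setminus i}L_w^+,$$
where $L_w^+$ is the pseudo-inverse. When $\lambda(P)>0$, the range of $L_w$ is the closed space $\sum_{i\in w}H_{w\setminus i}$, and $\sum_iT_{w,i}$ is the orthogonal projection onto it. So $E_w-\sum_iT_{w,i}$ is the orthogonal projection onto $H_w^0$. Therefore
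$$D_uE_w=\mathbf 1_{u=w}\Bigl(E_w-\sum_{i\in w}T_{w,i}\Bigr)+\sum_{i\in w}(D_uE_{w\setminus i})\,T_{w,i}.\tag{4}$$
For $|w|=1$ and $u\neq\emptyset$, we have $D_uE_w=\mathbf 1_{u=w}(E_w-E_\emptyset)$.

**Procedure 1.**

1. Choose $\theta$ with $\gamma<\theta<\alpha_p(\lambda)$. Use Lemma 1 to expand each $T_{w,i}$ in chains, as in (11) below.
2. Use (4) to expand $D_u=D_uE_{[p]}$ in chains.
3. Cut each chain $A'A''$ in the middle, and estimate $\langle A''\eta,A'^*\eta\rangle$ by Lemma 2.
4. For small $c,\epsilon>0$, average $\lfloor cn\Lambda^{-(1+2\epsilon)k}\rfloor$ independent replicates for each chain of length $k$. Add the results.
5. Divide by the empirical variance of $Y$, truncated to $[1/4,1]$.

The procedure uses $P$ only through conditional sampling and a lower bound on $\lambda(P)$.

## 5 Numerical examples

The table gives the intervals $[\alpha_p(\lambda),\beta_p(\lambda)]$ of Corollary 1. The values come from the formulas of Section 2 and are rounded.

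| | $\lambda=0.01$ | $\lambda=0.05$ | $\lambda=0.1$ |
|---|---|---|---|
| $p=3$ | $[0.1036,\ 0.1044]$ | $[0.228,\ 0.238]$ | $[0.317,\ 0.344]$ |
| $p=10$ | $[0.0427,\ 0.0429]$ | $[0.095,\ 0.098]$ | $[0.134,\ 0.142]$ |

Take three pairwise independent uniform inputs with joint density at least $0.01$. An accuracy $\epsilon$ on $S_1$ can always be reached with $O(\epsilon^{-9.7})$ runs. For some such law, it requires more than $\epsilon^{-9.5}$ runs when $\epsilon$ is small. Under the same law, the Shapley effects cost $O(\epsilon^{-2})$ runs.

The thresholds of Theorem 3 are $M_3^*\approx0.192$, $M_{10}^*\approx0.599$ and $M_{100}^*\approx0.944$. In general $1-M_p^*\sim(3+2\sqrt2)/p$. With many inputs, a small contamination of the independent law is thus enough to lose the Monte Carlo rate.

## 6 Conclusions and Perspectives

The generalized indices can be estimated without a metamodel under every decomposable law. Beyond pairs of inputs, the number of runs can be an arbitrarily high power of the inverse accuracy, and no design avoids this. A guarantee at the rate $n^{-1/2}$ needs a further assumption, such as an upper bound on the density or some regularity of the model.

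The exponent is exact for the first order truncation. For the full HOFD it is determined up to a factor $1+O(\lambda)$, and in terms of $M$ up to a factor depending on $p$. Closing these gaps remains open, as does the case of unbounded models. The lower bounds hold all the more when $P$ is unknown, but Procedure 1 does not cover that case.

## Appendix A. The stability constant

**Proof of Proposition 1.** If $P$ is decomposable, the summation map $\bigoplus_uH_u^0\to L^2(P)$ is a continuous bijection, hence an isomorphism. Every partial sum of the spaces $H_u^0$ is therefore closed. By induction on $|w|$, we get $H_w=\sum_{v\subseteq w}H_v^0$, and $\sum_{i\in w}H_{w\setminus i}=\sum_{v\subsetneq w}H_v^0$ is closed. The open mapping theorem gives $\lambda(P)>0$.

Under (C.2), we use Möbius inversion of partial dependence functions, as in [9]. Taking marginals gives $P_w\ge MP_v\otimes P_{w\setminus v}$ for $v\subseteq w$. So, for $h\in H_w$, the function
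$$J_vh=\int h(y_v,x_{w\setminus v})\,P_v(dy_v)$$
is well defined, and $\|J_vh\|^2\le\|h\|^2/M$.

If $h\in H_{w\setminus i}$ and $i\notin v$, then $J_{v\cup i}h=J_vh$. Hence $\sum_{v\subseteq w}(-1)^{|v|}J_v$ vanishes on $\sum_iH_{w\setminus i}$, and on this space
$$h=\sum_{v\ne\emptyset}(-1)^{|v|+1}J_vh.$$
Assign each term to some $i\in v$. This gives $h=\sum h_i$ with $\sum\|h_i\|\le2^pM^{-1/2}\|h\|$. ∎

## Appendix B. Examples of distribution function

### B.1 Bounded densities

**Proof of Proposition 2.** Let $\nu$ be the product measure and let $I_i$ denote integration of $x_i$ against $\nu_i$. Let $|f|\le1$, and let $g$ be the projection of $f$ onto $\sum_iH_{[p]\setminus i}$ in $L^2(P)$. Put
$$\|g\|_v=\operatorname*{ess\,sup}_{x_v}\|g(x_v,\cdot)\|_{L^2(\nu_{v^c})}.$$
We show by induction on $|v|$ that $\|g\|_v\le C$. This is clear for $v=\emptyset$.

Let $g'=\prod_{i\in v}(\mathrm{Id}-I_i)g$. Jensen's inequality gives $\|g-g'\|_v\le\sum_{v'\subsetneq v}\|g\|_{v'}\le C$. Moreover, $g'$ belongs to $\sum_{i\notin v}H_{[p]\setminus i}$, and this space is stable under multiplication by bounded functions of $x_v$. Hence $E_v[(f-g)g']=0$. By Cauchy–Schwarz,
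$$E_v[g'^2]\le E_v[(f-(g-g'))^2].$$
The conditional densities are bounded above and below, so $\|g'\|_v\le C$. This completes the induction, and $v=[p]$ gives $\|g\|_\infty\le C$.

The identity $g=\sum_iI_i\prod_{j<i}(\mathrm{Id}-I_j)g$ splits $g$ into bounded functions of $p-1$ inputs. The marginals of $P$ satisfy the same hypothesis, so induction on $p$ shows that $D_u$ is bounded on $L^\infty(P)$. Thus $D_u^*$ extends to a bounded operator on $L^1(P)$.

Any bounded operator on $L^1$ is a difference of two positive operators of no larger norm. A positive operator $T$ defines a finite measure on $\mathbb R^p\times\mathbb R^p$ by $A\times B\mapsto\langle\mathbf 1_A,T\mathbf 1_B\rangle$. Hence
$$\langle\eta_u,\eta\rangle=\iint\eta(x)\eta(x')\,d\mu(x,x'),$$
where $\mu$ is a signed measure of total variation at most $C$ that does not depend on $\eta$. Sampling pairs from the normalized measure $|\mu|$ estimates this quantity at the rate $n^{-1/2}$. We then divide by the truncated empirical variance. ∎

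### B.2 A hard quadratic form

**Proof of Proposition 3.** Choose $\rho\in(c,1)$ with $\omega':=\omega(a,c/\rho)<\theta$. Note that $\omega'<1$. Put
$$I=[-\rho a,\rho],\qquad\delta=\frac1{nD}.$$
Write $\|\cdot\|_I$ for the supremum norm on $I$, and $\|q\|_1$ for the sum of the absolute values of the coefficients of a polynomial. For $t\in I$, let $T_t$ be the average of $D$ independent variables with values in $\{-a,1\}$ and mean $t$. Let $\mathcal Bg(t)=\mathbb E\,g(T_t)$. Constants below do not depend on $n$.

*Step 1. Let $r=O(\log n)$. For large $n$, $\mathcal B$ preserves the polynomials of degree at most $r$, and on this space $\mathcal B^{-1}$ has norm at most $2$ for both $\|\cdot\|_1$ and $\|\cdot\|_I$.*

If $\tau\in\{-a,1\}$ has mean $t$, then
$$\mathbb E\tau^m=(1-s)+st,\qquad s=\frac{1-(-a)^m}{1+a}\in[0,1].$$
Expanding $T_t^k$ shows that $\mathcal B(t^k)$ is a convex combination of $1,t,\dots,t^k$. The terms with $k$ distinct indices give $t^k$ a weight at least $1-k^2/D$. So $\mathcal B-\mathrm{Id}$ has norm at most $2r^2/D$ for $\|\cdot\|_1$.

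Markov's inequality states that $\|g'\|_I\le2r^2|I|^{-1}\|g\|_I$ when $\deg g\le r$. With Taylor's formula, it gives
$$|\mathcal Bg(t)-g(t)|\le\|g\|_I\ \mathbb E\bigl[e^{Cr^2|T_t-t|}-1\bigr].$$
The variable $T_t-t$ is sub-Gaussian with variance proxy $O(1/D)$, and $r^4/D\to0$. So the expectation tends to zero uniformly in $t$. Thus $\mathcal B-\mathrm{Id}$ has norm at most $1/2$ for both norms.

*Step 2. There is a signed measure $\mu$ on $I$ with*
$$|\mu|(I)\le1,\qquad\Bigl|\int t^kd\mu\Bigr|\le\delta\quad(k\ge0),\qquad\int\mathcal Bh\,d\mu\ge c_0\delta^{\omega'}.\tag{5}$$

The formula $N(g)=\inf_q\{\|g-q\|_I+\delta\|q\|_1\}$, with $q$ ranging over polynomials, defines a seminorm on $C(I)$. By the Hahn–Banach theorem, there is a linear form $\mu$ dominated by $N$ with $\mu(\mathcal Bh)=N(\mathcal Bh)$. Since $N\le\|\cdot\|_I$ and $N(t^k)\le\delta$, it is a measure with the first two properties.

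Put $\epsilon=N(\mathcal Bh)+\delta$, and take $q$ with $\|\mathcal Bh-q\|_I\le\epsilon$ and $\|q\|_1\le\epsilon/\delta$. A function analytic near an interval is approximated there by polynomials at a geometric rate. So we can choose $r=O(\log n)$ such that $\rho^r\le\delta$ and some polynomial $h_r$ of degree at most $r$ is within $\delta$ of $h$ on $[-a,1]$.

Let $q_r$ be the truncation of $q$ at degree $r$. Then $\|q-q_r\|_I\le\epsilon$, so $\|\mathcal Bh_r-q_r\|_I\le3\epsilon$. By Step 1, $\tilde q=\mathcal B^{-1}q_r$ satisfies
$$\|h-\tilde q\|_I\le7\epsilon,\qquad\|\tilde q\|_1\le2\epsilon/\delta.$$

Write $h=h^{\rm num}/h^{\rm den}$ with coprime polynomials, and put $F=h^{\rm num}-h^{\rm den}\tilde q$. Then $|F|\le C\epsilon$ on $I$, and $|F|\le C\epsilon/\delta$ on the circle $|z|=\rho$. Also $F(-c)=h^{\rm num}(-c)$ is a nonzero constant.

The function $\log|F|$ is subharmonic, so its value at $-c$ is at most the average of its boundary values under harmonic measure (the two-constants theorem [19]). In the domain $\{|z|<\rho\}\setminus I$, the circle has harmonic measure $\omega'$ at $-c$, by (1). Hence $|F(-c)|\le C\epsilon\,\delta^{-\omega'}$. As $\omega'<1$, this proves (5) for large $n$.

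*Step 3. Two Gaussian fields with separated values of the quadratic form.*

The characters $\chi_\xi$, $\xi\in\Omega_D$, are eigenfunctions of $K$. The eigenvalue $t_\xi$ is the average over $j$ of the number equal to $1$ if $\xi_j=0$ and to $-a$ otherwise. For $t\in I$, let $m_t$ be the product probability under which each $\xi_j$ takes each nonzero value with probability $(1-t)/p$. A computation in one coordinate gives, with the convention $0^0=1$,
$$t^{d(x,y)}=\sum_\xi m_t(\xi)\chi_\xi(x-y),\qquad\sum_\xi m_t(\xi)h(t_\xi)=\mathcal Bh(t).\tag{6}$$
Since $\rho<1$, we have $m_t(\xi)\le e^{-c_1D}$ for all $t\in I$ and all $\xi$.

Let $\mu=\mu_1-\mu_0$ be the Jordan decomposition. By (6), for $s=0,1$ there is a centered Gaussian field $G_s$ on $\Omega_D$ with covariance $\int t^{d(x,y)}d\mu_s(t)$. Take these fields independent. Let $f_s=G_s+W$, where the $W(x)$ are further independent standard normal variables.

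In a real orthonormal eigenbasis of $K$, the coefficients of $f_s$ are independent. Their variances are $m_0(\xi)+\int m_t(\xi)\,d\mu_s$. Each is at most $2e^{-c_1D}$, and their sum is at most $2$. Therefore $\langle f_s,h(K)f_s\rangle$ and $\langle f_s,1\rangle$ have variance $O(e^{-c_1D})$. By (5) and (6), the two expectations of the quadratic form differ by at least $c_0\delta^{\omega'}$.

A union bound gives $\max|f_s|\le D$ with probability tending to one. So, with probability tending to one, $f_s/D$ belongs to the class in the statement. The two values of the quadratic form at $f_s/D$ concentrate around numbers whose distance is at least $c_0\delta^{\omega'}D^{-2}$, which is much larger than $n^{-\theta}$.

A method with error below $n^{-\theta}$ on the whole class would thus distinguish $f_0$ from $f_1$ with probability tending to one. The last step excludes this.

*Step 4. No test with $n$ adaptive queries distinguishes $f_0$ from $f_1$.*

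By conditioning on its randomness, we may assume that the test is deterministic. We may also assume that it queries $n$ distinct points. The point $x_i$ is then a function of the earlier answers $y_1,\dots,y_{i-1}$, and the output is $\mathsf T(y)\in\{0,1\}$. For a fixed $g:\Omega_D\to\mathbb R$, its acceptance probability on $g+W$ is
$$\Phi(g)=\int\mathsf T(y)\prod_{i=1}^n\varphi\bigl(y_i-g(x_i)\bigr)\,dy,$$
where $\varphi$ is the standard normal density. This function is smooth with bounded derivatives.

Put $\Delta(x,x')=\int t^{d(x,x')}d\mu$, so that $|\Delta|\le\delta$ by (5). Gaussian integration by parts gives
$$\mathbb E\Phi(G_1)-\mathbb E\Phi(G_0)=\frac12\int_0^1\mathbb E\sum_{x,x'}\Delta(x,x')\,\partial_x\partial_{x'}\Phi\bigl(\sqrt s\,G_1+\sqrt{1-s}\,G_0\bigr)\,ds.\tag{7}$$

Fix $g$ and let $W_i=W(x_i)$. These variables are independent and standard normal, and $x_i$ depends only on $W_1,\dots,W_{i-1}$. Differentiating under the integral, we get $\sum_{x,x'}\Delta(x,x')\partial_x\partial_{x'}\Phi(g)=\mathbb E[\mathsf T\,U]$, where
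$$U=\sum_{i=1}^n\Bigl[\Delta(x_i,x_i)(W_i^2-1)+2W_iV_i(x_i)\Bigr],\qquad V_i(x)=\sum_{j<i}\Delta(x,x_j)W_j.$$

For each fixed $x$, successive conditioning gives $\mathbb Ee^{sV_i(x)}\le e^{s^2n\delta^2/2}$ for all real $s$. There are $p^D$ points, so $\mathbb E\max_xV_i(x)^2\le Cn\delta^2D$. The terms of $U$ are martingale differences, and hence
$$\mathbb EU^2\le Cn^2\delta^2D=C/D.$$
This bound is uniform in $g$ and in the test. So (7) is $O(D^{-1/2})$, which tends to zero. ∎

### B.3 Distributions that lose the Monte Carlo rate

**Proof of Proposition 4.** Fix $j\ge1$. The vector $X_{u_j}$ determines $Z_j$, and also $Z_0$ if $j\notin u_0$. The latter case requires $j\ge2$. Call these variables *visible*. Under $\nu$, given $X_{u_j}$, the other $Z_k$ are independent with law $\pi$, because each of them involves a different coordinate of $X_j$.

For $j\ge2$, the pair $(Z_0,Z_j)$ has law $\pi^{\otimes2}$ under each of the three parts of $Q$. It follows that $\mathbb E_\nu(\vartheta(Z)\mid X_{u_j})=1$ for all $j\geq1$. It also follows that, for functions of $Z$, conditioning on $X_{u_j}$ under $P$ is the same as conditioning on the visible variables under $Q$. This proves property 1, and (C.1) and (C.2) follow.

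Let $h\in\sum_iH_{[p]\setminus i}$. Group the terms of its classical Hoeffding decomposition under $\nu$ into $\nu$-orthogonal functions $h_i\in H_{[p]\setminus i}$. Then
$$\sum_i\|h_i\|^2=\|h\|^2_{L^2(\nu)}\le\|h\|^2/M.$$
The inputs in any proper subset are independent. Hence $\lambda(P)\ge M$.

Put $y=\kappa K$. For a centered $g$ and distinct $i,j\ge2$, the definition of $Q$ gives
$$\begin{aligned}
\mathbb E(g(Z_0)\mid Z_1)&=\varepsilon g(Z_1),&\mathbb E(g(Z_1)\mid Z_0,Z_j)&=\varepsilon g(Z_0)+(yg)(Z_j),\\
\mathbb E(g(Z_j)\mid Z_1)&=(yg)(Z_1),&\mathbb E(g(Z_i)\mid Z_0,Z_j)&=(yg)(Z_j).
\end{aligned}\tag{8}$$
The definition of $\psi_f'$ gives
$$\mathbb E(\psi_f'\mid Z_1)=\kappa f(Z_1),\qquad\mathbb E(\psi_f'\mid Z_0,Z_j)=(yf)(Z_j).\tag{9}$$

Let $\mathsf e=1-\varepsilon^2-\kappa>0$ and
$$\mathsf d(y)=(1-\varepsilon^2)(1+(p-2)y)-(p-1)y^2.$$
As $\varepsilon\to0$, the roots of $\mathsf d$ tend to $1$ and $-a$. So, for small $\varepsilon$, none lies in $[-\kappa a,\kappa]$. Denote the negative root by $-\kappa c_\varepsilon$. Then $c_\varepsilon\to a/(1-M)$. The rational functions
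$$g_1=1-\frac{\mathsf e\,(1+(p-2)y)}{\mathsf d(y)},\qquad g_2=\frac{\mathsf e\,y}{\mathsf d(y)},\qquad g_0=-\varepsilon g_1$$
all have a pole at this root, and they satisfy
$$g_0+\varepsilon g_1=0,\qquad\varepsilon g_0+g_1+(p-1)yg_2=\kappa,\qquad yg_1+(1+(p-2)y)g_2=y.\tag{10}$$

For centered $f$, put
$$\tilde\psi=(g_0f)(Z_0)+(g_1f)(Z_1)+\sum_{j\ge2}(g_2f)(Z_j).$$
By (8), (9) and (10), $\psi_f'-\tilde\psi$ has conditional expectation zero given $Z_1$, and given $(Z_0,Z_j)$ for each $j\ge2$. It therefore belongs to $H_{[p]}^0$.

A centered function of $Z_j$ belongs to $H_{u_j}^0$, because the inputs in $u_j$ are independent and integrating out any one of them gives zero. The sets $u_0,\dots,u_p$ are distinct, so we have found the HOFD of $\psi_f'$. That of $\psi_f$ is obtained by adding $f(Z_0)$ to the component indexed by $u_0$.

By (9), $\mathbb E(\psi'_f\mid Z_0)=0$. Using (9) again, we get $\Theta(\psi_f)=\langle f,hf\rangle$ with
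$$h=\begin{cases}1-\varepsilon g_1&\text{if }|u|\le p-2,\\ yg_2&\text{if }|u|=p-1,\\ 1+\kappa g_1+(p-1)yg_2=1+\kappa-\mathsf e\,g_1&\text{if }u=[p].\end{cases}$$
As a function of $t=y/\kappa$, each of these has a pole at $-c_\varepsilon$ and none on $[-a,1]$. ∎

**Proof of Theorem 2.** Suppose first that $\beta_p(M)<1/2$. We may decrease $\gamma$ so that $\gamma<1/2$. Choose $\varepsilon$ and $\theta$ with $c_\varepsilon<1$ and $\omega(a,c_\varepsilon)<\theta<\gamma$. Take the law $P$ of Section 3.3.

For $f:\Omega_D\to[-1,1]$, extended by zero to $\Omega$, consider the model
$$\eta_f=\varsigma/2+\psi_f/4.$$
It satisfies $|\eta_f|\le1$ and $V(\eta_f)\ge1/4$, and one run requires at most two values of $f$. The sign $\varsigma$ lies in $H_1^0$ and is independent of $Z$. Apply Proposition 4 to the centered version of $f$. Since $\Theta$ is a bounded quadratic form, we obtain, whenever $|\langle f,1\rangle|\le1/n$,
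$$\Theta(\eta_f)=\Theta(\varsigma/2)+\frac{\pi_D}{16}\langle f,h(K)f\rangle_{L^2(\Omega_D)}+O(1/n).$$

Now $\Theta$ equals $S_uV(Y)$ or $(1-S_u)V(Y)$, and $n$ further runs estimate $V(Y)$ with error $O(n^{-1/2})$. So $4n$ values of $f$ suffice to estimate $\langle f,h(K)f\rangle$ with error at most $C\pi_D^{-1}(e_n(P,u)+n^{-1/2})$. Proposition 3, with $D=\lceil\log^5(4n)\rceil$, gives
$$e_n(P,u)+n^{-1/2}\ \ge\ c\,n^{-\theta}\log^{-10}n .$$
Property 3 follows.

If $\beta_p(M)\ge1/2$, then $\gamma>1/2$ and we take independent uniform inputs. Assume that $1\in u$, and choose $v\ne u$ with $1\in v$. Extract a uniform sign $\varsigma_i$ from each $X_i$, and from $X_1$ also a uniform variable $U$ independent of $\varsigma_1$. The model
$$\eta=\mathbf 1_A(U)\prod_{i\in u}\varsigma_i+\mathbf 1_{A^c}(U)\prod_{i\in v}\varsigma_i$$
has $V(Y)=1$ and $S_u=|A|$. Let $A$ contain each of $2n$ equal cells of $[0,1]$ independently with probability $1/2$. After $n$ runs, at least $n$ cells are unseen. The conditional variance of $|A|$ is then at least $1/(16n)$, so $e_n(P,u)\ge1/(4\sqrt n)$. ∎

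## Appendix C. Estimation

### C.1 Sampling an operator

**Proof of Lemma 1.** If $c\ge1$, take $q=((1-t)/(1+c))^k$. It is bounded by $((1+b)/2)^k$ on $[-b,1]$, and its weighted coefficient sum is at most $1+k$. It suffices to take $k=\lceil C\log\Lambda\rceil$ with $C$ large.

Let $c<1$. Choose $\rho>1$ with $\omega':=\omega(b/\rho,c/\rho)>\theta$, and put $\epsilon=(\omega'-\theta)/3$. The map
$$\zeta(z)=\frac{(\rho+b)(\rho+z)}{(\rho-b)(\rho-z)}$$
sends $\{|z|<\rho\}$ onto the right half-plane. It sends $[-b,1]$ onto a compact interval $J\subset[1,\infty)$, and $-c$ to $\zeta_0=\cos(\pi\omega'/2)$.

Let $d\mu=2\pi^{-2}(x^2-1)^{-1/2}dx$ on $(1,\infty)$, and let $g(x,y)=\log\bigl|\frac{x+y}{x-y}\bigr|\ge0$ for $x,y>0$. We claim that
$$\int g(x,y)\,d\mu(x)=\frac2\pi\arcsin\min(y,1).$$
Indeed, $\int\log\frac{x+y}{x-y}\,d\mu(x)$ is holomorphic in $y$ outside the real rays $|y|\ge1$, and it vanishes at $0$. The substitution $s^2=x^2-1$ shows that its derivative is $\frac2\pi(1-y^2)^{-1/2}$. So it equals $\frac2\pi\arcsin y$. Taking real parts and letting $\operatorname{Im}y$ decrease to zero gives the claim, by monotone convergence.

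By Dini's theorem, there is $T$ such that $\int_1^T\min(g(x,y),T)\,d\mu(x)>1-\epsilon$ for all $y\in J$. Put $\ell=\log\Lambda$, and let $x_1,x_2,\dots$ be the points of $[1,T]$ with $\mu([1,x_j])=j/\ell$. As $\Lambda\to\infty$, the measure $\ell^{-1}\sum_j\delta_{x_j}$ converges weakly to the restriction of $\mu$ to $[1,T]$. The function $\min(g,T)$ is uniformly continuous on $[1,T]\times J$. So, for large $\Lambda$,
$$\sum_jg(x_j,y)\ge(1-\epsilon)\ell\quad(y\in J),\qquad\sum_jg(x_j,\zeta_0)\le(1-\omega'+\epsilon)\ell.$$

The Blaschke product
$$B(z)=\prod_j\frac{x_j-\zeta(z)}{x_j+\zeta(z)}$$
has real Taylor coefficients and modulus at most $1$ on $\{|z|<\rho\}$. By the two inequalities above, $B/B(-c)$ is bounded by $\Lambda^{-\theta-\epsilon}$ on $[-b,1]$. By Cauchy's estimates, its $k$th Taylor coefficient is at most $\rho^{-k}\Lambda^{1-\theta-2\epsilon}$ in absolute value. For large $\Lambda$, a long enough Taylor polynomial, normalized to equal $1$ at $-c$, has the required properties. ∎

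**Proof of Lemma 2.** Let $N=2^J$ be the smallest power of two larger than $\sigma^{-2}$. Draw a point $x$ from the underlying probability. For $0\le j\le J$, let $\bar F_j$ and $\bar F_j'$ be the averages of the first $2^j$ draws of each kind at $x$. Put
$$t_j^2=2^{1-j}\log(2N^2),\qquad\tau_j(s)=\operatorname{sign}(s)(|s|-t_j)_+.$$
Define $Y_j=\tau_j(\bar F_j)\,\tau_j(\bar F_j')$ for $j<J$, and $Y_J=\bar F_J\bar F_J'$. Then $Y_0=0$ because $t_0>1$, and $\mathbb EY_J=\langle F,F'\rangle$.

Let $j<J$. By Hoeffding's inequality, both averages are within $t_j$ of their conditional means, except on an event of probability at most $2N^{-2}$. Outside this event,
$$|\tau_j(\bar F_j)|\le|F(x)|,\qquad|\tau_j(\bar F_j)-F(x)|\le2t_j,$$
and the same holds for $F'$. So $|Y_j-FF'|\le2t_j(|F|+|F'|)$ there, and
$$\mathbb E(Y_j-FF')^2\le16t_j^2\sigma^2+8N^{-2}\le CJ2^{-j}\sigma^2.$$
For $j=J$, the left side is at most $2\sigma^2/N+N^{-2}$, so the final bound still holds.

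For each $1\le j\le J$, average $2^{J-j}$ independent copies of $Y_j-Y_{j-1}$, and add these $J$ independent averages. The result is unbiased and uses $2JN$ draws. Its variance is at most $CJ^2\sigma^2/N\le CJ^2\sigma^4$, and its mean is at most $\sigma^2$ in absolute value. ∎

**Proof of Proposition 5.** Factor a chain of length $k$ as $A'A''$ with $j=\lfloor k/2\rfloor$. Apply Lemma 2 to
$$F=\frac{A''\eta}{C\Lambda^{(1-\theta)(k-j)}},\qquad F'=\frac{A'^*\eta'}{C\Lambda^{(1-\theta)j}},\qquad\sigma=\Lambda^{-j}.$$
After rescaling, we get an unbiased estimator of $\langle A'A''\eta,\eta'\rangle$. It uses $O((1+k)\Lambda^k)$ evaluations and has $L^2$ norm $O((1+k)\Lambda^{-\theta k})$.

Choose $\epsilon>0$ with $\gamma(1+2\epsilon)<\theta-\epsilon$. Summing over the chains of length $k$ gives an unbiased estimator of their total contribution, with cost $O(\Lambda^{(1+\epsilon)k})$ and $L^2$ norm $O(\Lambda^{-(\theta-\epsilon)k})$. Average $n_k=\lfloor cn\Lambda^{-(1+2\epsilon)k}\rfloor$ independent copies of it, and use the value $0$ if $n_k=0$.

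For small $c$, the total cost is at most $n$. Since $\min(1,s^{1/2})\le s^\gamma$ for $s>0$, the root mean square error is at most
$$C\sum_k\Lambda^{-(\theta-\epsilon)k}\min\Bigl\{1,\Bigl(\frac{\Lambda^{(1+2\epsilon)k}}n\Bigr)^{1/2}\Bigr\}\le Cn^{-\gamma}\sum_k\Lambda^{(\gamma(1+2\epsilon)-\theta+\epsilon)k}.$$
The last series converges. ∎

### C.2 Models with $p$ input variables

**Proof of Theorem 1.** Fix $\theta$ with $\gamma<\theta<\alpha_p(\lambda)$. Let $m=|w|\ge2$ and $a_m=1/(m-1)$. Put $L=L_w$ and $G=a_m(L-\mathrm{Id})$.

We have $L=\Sigma\Sigma^*$, where $\Sigma$ is the summation map on $\bigoplus_{i\in w}H_{w\setminus i}$. By Definition 1, the spectrum of $L$ lies in $\{0\}\cup[\lambda,m]$. So the restriction of $G$ to the range of $L$ has its spectrum in $[-a_m(1-\lambda),1]$.

Since $E_{w\setminus i}$ is idempotent,
$$E_{w\setminus i}\,G=a_m\sum_{j\in w\setminus i}E_{w\setminus i}E_{w\setminus j}.$$
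By induction, $|E_{w\setminus i}G^k|\le1$, and so $|LG^k|\le m$. The identity $G^{k+1}=a_mLG^k-a_mG^k$ then gives $|G^k|\le1+2k$.

Apply Lemma 1 with $b=a_m(1-\lambda)$ and $c=a_m$. This is allowed because $\omega(b,c)=\alpha_m(\lambda)\ge\alpha_p(\lambda)>\theta$. We take the same $\Lambda$ for all $m\le p$. The operator $W=q(G)$ satisfies $|W|\le\Lambda^{1-\theta}$, and its norm on the range of $L$ is at most $\Lambda^{-\theta}$.

As $q(-a_m)=1$, the function $r(t)=(1-q(t))/(1+(m-1)t)$ is a polynomial, and $L\,r(G)=\mathrm{Id}-W$. On the range of $L$ we thus have $L^{-1}=r(G)^2(\mathrm{Id}-W)^{-2}L$. Hence
$$T_{w,i}=\sum_{k\ge0}(k+1)\,E_{w\setminus i}\,r(G)^2\,W^kL.\tag{11}$$

Each operator $E_{w\setminus i}r(G)^2W^kL$ is a chain of length $k$, with factors
$$A'=E_{w\setminus i}\,r(G)^2W^j,\qquad A''=W^{k-j}L.$$
The bounds on their norms hold because both factors vanish on the kernel of $L$. So $T_{w,i}$ is admissible. By (4) and induction on $|w|$, so is $D_u$, with constants depending only on $p$, $\lambda$ and $\theta$.

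Proposition 5 estimates $\langle D_u\eta,\eta\rangle$ with error $Cn^{-\gamma}$, using half of the runs. This quantity is bounded by $\|D_u\|\le C$. The other half of the runs estimates $V(Y)\in[1/4,1]$ with error $Cn^{-1/2}$. Step 5 of Procedure 1 concludes. ∎

**Proof of Theorem 3.** *Upper bound.* Write $P=M\bigotimes_iP_i+(1-M)\tilde P$. The law $\tilde P$ has the same one-dimensional marginals as $P$. For $i\ne j$, put
$$K_{ij}f=\mathbb E_{\tilde P}(E_jf\mid X_i).$$
This is a Markov operator on $L^2(P)$, with $K_{ij}^*=K_{ji}$ and $E_iE_j=ME_\emptyset+(1-M)K_{ij}$.

Give $[p]\times\mathbb R^p$ the product of the uniform law and $P$. On this space, $(\mathbf Kg)_i=a\sum_{j\ne i}K_{ij}g_j$ defines a self-adjoint Markov operator. Its spectrum lies in $[-a,1]$, because
$$\sum_{i\ne j}\langle g_i,K_{ij}g_j\rangle=\mathbb E_{\tilde P}\Bigl(\sum_iE_ig_i\Bigr)^2-\sum_i\|E_ig_i\|^2\ \ge\ -\sum_i\|g_i\|^2.$$

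Let $c=a/(1-M)$. The operator $\mathrm{Id}+\mathbf K/c$ is at least $M\,\mathrm{Id}$. It preserves $\bigoplus_iH_i^0$, where it coincides with the left side of (2). So (2) has the unique solution
$$g=(\mathrm{Id}+\mathbf K/c)^{-1}\,\mathbf E\tilde\eta,\qquad\tilde\eta(j,x)=\eta(x),\qquad(\mathbf Ef)_j=(E_j-E_\emptyset)f_j.$$

For $\theta<\beta_p(M)=\omega(a,c)$, take $q$ from Lemma 1 with $b=a$, and put $r(t)=(1-q(t))/(1+t/c)$. Then
$$(\mathrm{Id}+\mathbf K/c)^{-1}=\sum_{k\geq0}r(\mathbf K)\,q(\mathbf K)^k$$
is admissible, and $|\mathbf E|\le2$. Apply Proposition 5 to $\tilde\eta$ and $\eta'(j,x)=\mathbf 1_{j=i}\,\eta(x)$, and divide by the variance as before. This gives the rate $n^{-\gamma}$ for every $\gamma\le1/2$ with $\gamma<\beta_p(M)$, uniformly in $P$.

*Lower bound.* By symmetry, take $i=2$. Use the construction of Section 3.3 with $\varepsilon=0$, without $Z_0$ and without secret sharing. Each input $X_j$ now holds one coordinate $A_j\in\mathbb T$, with $Z_j=\phi(A_j)$, and $X_1$ also holds the sign $\varsigma$. The law of $Z$ is $M\pi^{\otimes p}+(1-M)R$, so (3) holds.

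For centered $f$, equations (8)–(10) show that the solution of (2) for the model $\psi'_f$ consists of $(g_1f)(Z_1)$ and the functions $(g_2f)(Z_j)$, $j\ge2$. The numerator of $S_2^{\rm add}$ is therefore $\langle f,h(K)f\rangle$, with
$$h(t)=\frac{My^2}{(1-y)(1+(p-1)y)},\qquad y=(1-M)t.$$
This function has a pole at $-a/(1-M)$ and none on $[-a,1]$.

If $\beta_p(M)<1/2$, the reduction in the proof of Theorem 2, applied to $\varsigma/2+\psi_f'/4$, shows that the exponent is at most $\beta_p(M)$. The example with independent inputs in that proof, taken with $|u|=1$, shows that it is always at most $1/2$. Finally, solving $\beta_p(M)=1/2$ gives $M_p^*$. ∎

## References

[1] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *SIAM J. Comput.* 47, 2018.

[2] A. Andoni, R. Krauthgamer and Y. Pogrow. On solving linear systems in sublinear time. arXiv:1809.02995.

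[3] C. Bénard. Tree ensemble explainability through the Hoeffding functional decomposition and TreeHFD algorithm. *NeurIPS*, 2025.

[4] M. Champion, G. Chastaing, S. Gadat and C. Prieur. $L^2$ boosting on generalized Hoeffding decomposition for dependent variables. arXiv:1310.2532.

[5] G. Chastaing, F. Gamboa and C. Prieur. Generalized Hoeffding–Sobol decomposition for dependent variables – application to sensitivity analysis. *Electron. J. Stat.* 6, 2012. arXiv:1112.1788.

[6] G. Chastaing, F. Gamboa and C. Prieur. Generalized Sobol sensitivity indices for dependent variables: numerical methods. arXiv:1303.4372.

[7] B. Ferrere, N. Bousquet, F. Gamboa and J.-M. Loubes. A structural characterization of generalized functional ANOVA. arXiv:2605.18422.

[8] M. B. Giles. Multilevel Monte Carlo methods. *Acta Numer.* 24, 2015.

[9] M. Hiabu, J. T. Meyer and M. N. Wright. Unifying local and global model explanations by functional decomposition of low dimensional structures. *AISTATS*, 2023.

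[10] M. Hirono and T. Goda. Coupled unbiased MCMC for estimating Shapley effects under dependent inputs. arXiv:2610.36690.

[11] G. Hooker. Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. *J. Comput. Graph. Statist.* 16, 2007.

[12] M. Il Idrissi, N. Bousquet, F. Gamboa, B. Iooss and J.-M. Loubes. Hoeffding decomposition of black-box models with dependent inputs. arXiv:2310.06567.

[13] A. Janon, T. Klein, A. Lagnoux, M. Nodet and C. Prieur. Asymptotic normality and efficiency of two Sobol index estimators. *ESAIM Probab. Stat.* 18, 2014.

[14] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[15] G. Li, H. Rabitz *et al.* Global sensitivity analysis for systems with independent and/or correlated inputs. *J. Phys. Chem. A* 114, 2010.

[16] A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. arXiv:2311.06999.

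[17] A. B. Owen and C. Prieur. On Shapley value for measuring importance of dependent inputs. *SIAM/ASA J. Uncertain. Quantif.* 5, 2017.

[18] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[19] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

[20] R. Raz and A. Tal. Oracle separation of BQP and PH. *STOC*, 2019.

[21] I. M. Sobol. Sensitivity estimates for nonlinear mathematical models. *Math. Model. Comput. Exp.* 1, 1993.

[22] C. J. Stone. The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* 22, 1994.
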